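# Algorithmic Stability and the Dimension of the Hypothesis Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds based on stability remain valid when the hypothesis space has infinite VC dimension. We ask whether a stable learner is in fact *obliged* to use a large space. For classification with real-valued outputs, the answer is a dichotomy. If the target class has infinite Littlestone dimension, as thresholds and halfspaces do, the outputs of every accurate $\beta$-stable algorithm have pseudo-dimension $\Omega(1/\beta)$. This is optimal up to a logarithm, and we find the exact constant for thresholds. If the Littlestone dimension $\ell$ is finite, stability $O(1/m)$ on $m$ examples can be achieved inside one fixed space of dimension $2^{O(\ell\ln \ell)}$, and an exponential dependence on $\ell$ cannot be avoided.

## 1 Introduction

There are two classical reasons why training error should predict test error. The algorithm may search a space of small VC dimension, or it may react little to the replacement of one example. Bousquet and Elisseeff [4] turned the second property, uniform stability, into bounds that do not involve the hypothesis space. With $m$ examples, their bounds are at their best when the stability $\beta$ is $O(1/m)$, whereas VC bounds need a dimension $o(m)$. They also observed that the relevant space is the set of functions the algorithm can actually return. We ask how small this set can be. In particular, can both reasons apply to the same algorithm?

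The bounds of [4] have since been sharpened [13, 5, 20], and the statistical price of stability has been studied [21, 8]. Dwork and Feldman [12] and Dagan and Feldman [10] showed that every VC class has an accurate $O(1/m)$-stable predictor. Less is known about the price in model size. Liu et al. [18] bound from above the Rademacher complexity of the likely outputs of stable linear methods. Xu et al. [22] show that algorithms which discard redundant features are unstable. We know of no earlier lower bound, in terms of $\beta$, on the dimension of the hypothesis space of an arbitrary learner.

We show that the two reasons can apply together exactly when the target class has finite Littlestone dimension. For every other class, the product of stability and dimension is bounded below. For example, a deterministic $O(1/m)$-stable learner of halfspaces in $d$ variables needs dimension $\Omega(md)$, although an unstable one needs only $d+1$.

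The Littlestone dimension also characterizes private learning [1, 7], and several of our tools come from that area. We adapt the Ramsey argument of Alon et al. [1], the idea of irreducible classes of Ghazi et al. [14] (see also [19]), and the use of the Borsuk–Ulam theorem by Chase et al. [9]. Stable prediction was known to escape the Littlestone barrier in sample size [12, 10]. Our results show that the barrier reappears in the size of the model.

Section 2 fixes the setting. Section 3 states the dichotomy and proves the bounds of order $1/\beta$. Section 4 treats classes of finite Littlestone dimension, and Section 5 lists what remains open.

## 2 Notations and Definitions

As in [4], the input space $\mathcal X$ is countable. Examples belong to $\mathcal Z=\mathcal X\times\{0,1\}$, and a predictor $f:\mathcal X\to[0,1]$ has cost $c(f,(x,y))=|f(x)-y|$. This cost is affine in $f$. The squared cost is covered in Section 4.3. We write $R(f)$ for the expected cost under a distribution $D$, and $R_m(f)$ for the average cost on a training set $S\in\mathcal Z^m$.

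An algorithm $A$ is a deterministic map $S\mapsto f_S$ defined on $\mathcal Z^m$. It is *symmetric* if it ignores the order of the examples, which we do not require. The letter $C$ stands for absolute constants.

A set $\mathcal H$ of predictors *shatters* the points $u_1,\dots,u_v$ if there are levels $t_1,\dots,t_v$ such that every subset of $\{1,\dots,v\}$ has the form $\{j: f(u_j)\ge t_j\}$ with $f\in\mathcal H$. The largest such $v$ is the pseudo-dimension $\dim\mathcal H$. For binary functions it is the VC dimension, and for a vector space it is the linear dimension.

**Definition 1** *Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$. The algorithm $A$ is $\epsilon$-accurate for $\mathcal F$ if, for every $D$,*
$$\mathbf E_{S\sim D^m}[R(f_S)]\le\inf_{f\in\mathcal F}R(f)+\epsilon .$$
*It is $\beta$-stable if $\|f_S-f_{S'}\|_\infty\le\beta$ whenever $S$ and $S'$ differ in one example. Its dimension is*
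$$\dim A=\dim\{f_S: S\in\mathcal Z^m\}.$$

For our cost, this is exactly the uniform stability of [4]. The outputs need not belong to $\mathcal F$, and any hypothesis space in which $A$ works has dimension at least $\dim A$.

The *Littlestone dimension* $L(V)$ of a binary class $V$ is defined recursively [17]. We have $L(\emptyset)=-\infty$, and $L(V)\ge0$ otherwise. Moreover $L(V)\ge s+1$ when, for some $x$, both classes $\{f\in V:f(x)=0\}$ and $\{f\in V:f(x)=1\}$ have Littlestone dimension at least $s$. It is never smaller than the VC dimension.

We say that $\mathcal F$ *has $d$ ladders* if, for every $N$, there are points $x_{r,i}$ ($1\le r\le d$, $1\le i\le N$) such that for each $t\in\{0,\dots,N\}^d$ some $f\in\mathcal F$ satisfies
$$f(x_{r,i})=\mathbf 1[i>t_r]\quad\text{for all } r,i .$$
We call $r$ the row of $x_{r,i}$ and $i$ its index. Such patterns underlie the op-dimension of model theory [15]. By a theorem of Shelah and Hodges (see [1]), $\mathcal F$ has one ladder if and only if $L(\mathcal F)=\infty$.

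The basic example with $d$ ladders is the class $\mathcal T_d$ of functions $(r,x)\mapsto\mathbf 1[x>t_r]$ on $\{1,\dots,d\}\times\mathbb Q$. Halfspaces of $\mathbb Q^d$ also have $d$ ladders: take $x_{r,i}=ie_r$ and the halfspace $\sum_r x_r/(t_r+\frac12)>1$.

## 3 Main result

A stable algorithm cannot let one example move a prediction by more than $\beta$. On a ladder, its output must therefore climb from $0$ to $1$ in many small steps. We will see that the training set can move these steps independently, so that each contributes one dimension. Ladders turn out to be the only reason why the dimension must grow.

**Theorem 2** *Let $\mathcal F$ have finite VC dimension $h\ge1$, and let $0<\epsilon<1/2$ and $0<\beta\le 1$.*

*(i) If $\mathcal F$ has $d$ ladders, then for every $m$, every $\beta$-stable and $\epsilon$-accurate algorithm satisfies*
$$\dim A\ \ge\ \frac{d\,(1-2\epsilon)}{\beta}.\tag{1}$$
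*This holds with $d=1$ whenever $L(\mathcal F)=\infty$.*

*(ii) Let $K=\lfloor(1-2\epsilon)/\beta\rfloor+1$. For all large $m$, some $\beta$-stable and $\epsilon$-accurate algorithm satisfies*
$$\dim A\le ChK\ln(2K),\qquad\text{and}\qquad \dim A\le dK\ \text{ if }\mathcal F=\mathcal T_d.\tag{2}$$

*(iii) If $L(\mathcal F)=\ell<\infty$, there is a set $\mathcal H$, and for every $m$ a symmetric $\beta_m$-stable algorithm with outputs in $\mathcal H$, such that*
$$\dim\mathcal H\le\Big(\frac{2\ell}{\epsilon}\Big)^{C\ell},\qquad \beta_m=\frac{C\ell^2\ln(2\ell/\epsilon)}{\epsilon m}.\tag{3}$$
*This algorithm is $\epsilon$-accurate as soon as $\beta_m\le\epsilon/2$.*

For thresholds, the least possible dimension is thus exactly $\lceil(1-2\epsilon)/\beta\rceil$ whenever $(1-2\epsilon)/\beta$ is not an integer. For any class, stability $O(1/m)$ either is compatible with bounded dimension or requires dimension $\Omega(m)$. No intermediate growth occurs.

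We prove (i) and (ii) here, and (iii) in Section 4.

**Proof of inequality (1)** The argument rests on the following classical result.

**Theorem 3** *(Ramsey). For all integers $a,b,n$ there is an $N$ such that, however the $a$-element subsets of $\{1,\dots,N\}$ are colored with $b$ colors, some set of $n$ integers has all its $a$-element subsets of the same color.*

Fix $0<\eta<1$ and an integer $q\ge(m+2)^2/\eta$.

*Step 1: making the algorithm depend only on order.* Take $d$ ladders of length $N$. A *configuration* consists of a training set $S$ with inputs $x_{r_1,i_1},\dots,x_{r_m,i_m}$ and a test point $x=x_{r_0,i_0}$, where $i_0,\dots,i_m$ are distinct. Its *type* records the rows $r_0,\dots,r_m$, the $m$ labels, and the relative order of $i_0,\dots,i_m$. A type and a set of $m+1$ indices determine one configuration.

Color each set of $m+1$ indices by the list, over all types, of the integers $\lfloor f_S(x)/\eta\rfloor$. The number of colors does not depend on $N$. For $N$ large, Theorem 3 gives $2qd$ indices on which the color is constant. Cut them into $d$ consecutive runs of length $2q$. In row $r$, keep only the points whose index lies in the $r$-th run, and renumber them $1,\dots,2q$. Distinct kept points had distinct indices, and the order between points of different rows is now fixed.

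Let $S$ have $m$ distinct kept points as inputs. Its *shape* $\sigma$ records the row and label of each example, and the order of the examples within each row. Let $m_r$ be the number of examples in row $r$. By construction there are multiples $p_\sigma(r,j)$ of $\eta$, for $0\le j\le m_r$, such that
$$p_\sigma(r,j)\le f_S(x)<p_\sigma(r,j)+\eta\tag{4}$$
whenever $S$ has shape $\sigma$ and $x$ is a kept point of row $r$, outside $S$, with exactly $j$ examples below it in its row. Put
$$\omega_\sigma(r)=\max_jp_\sigma(r,j)-\min_jp_\sigma(r,j).$$

*Step 2: accuracy makes the output climb.* Let $D$ be uniform on the kept points, with $x_{r,i}$ labelled $\mathbf 1[i>q]$. Some member of $\mathcal F$ has zero risk, so $\mathbf E[R(f_S)]\le\epsilon$. Independently of $S$, draw a uniform row $r$, and uniform points $x^-$ and $x^+$ in its lower and upper halves. Then
$$\mathbf E[f_S(x^+)-f_S(x^-)]=1-2\,\mathbf E[R(f_S)]\ge1-2\epsilon .$$
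The $m+2$ points involved are distinct except with probability at most $(m+2)^2/q\le\eta$. When they are distinct, (4) bounds the difference by $\omega_\sigma(r)+\eta$, where $\sigma$ is the shape of $S$. Since $r$ is independent of $S$, some shape $\sigma$ satisfies
$$\sum_{r=1}^d\omega_\sigma(r)\ge d\,(1-2\epsilon-2\eta).\tag{5}$$

*Step 3: each step gives a dimension.* Fix this $\sigma$. For each pair $(r,j)$ with $1\le j\le m_r$, place the $j$-th lowest example of row $r$ either at position $3j-2$ or at position $3j$. There is room since $2q\ge3m$. All $2^m$ training sets obtained in this way have shape $\sigma$.

Consider the test point $u_{r,j}=x_{r,3j-1}$. It has $j$ examples below it under the first choice for $(r,j)$, and $j-1$ under the second, whatever the other choices are. Switching one choice replaces one example. Stability and (4) therefore give
$$|p_\sigma(r,j)-p_\sigma(r,j-1)|\le\beta+\eta .$$
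Call $(r,j)$ a *step* if this difference is not zero. By (5), there are at least $d(1-2\epsilon-2\eta)/(\beta+\eta)$ steps.

For a step, put $t_{r,j}=\max\{p_\sigma(r,j),p_\sigma(r,j-1)\}$. The two values are distinct multiples of $\eta$. By (4), the inequality $f_S(u_{r,j})\ge t_{r,j}$ thus holds under one choice for $(r,j)$ and fails under the other, regardless of the remaining choices. Hence the outputs shatter the test points of all the steps. Letting $\eta\to0$ gives (1). ◇

**Proof of inequalities (2)** We first record a counting argument in the style of [3].

**Lemma 1** *If a binary class $\mathcal G$ has VC dimension at most $h$, where $h\geq 1$, then the linear combinations of at most $K$ members of $\mathcal G$ have pseudo-dimension at most $ChK\ln(2K)$.*

**Proof:** Suppose $v=ahK$ points are shattered, with $a\ge1$. By Sauer's lemma, the $K$-tuples from $\mathcal G$ have at most $(ev/h)^{hK}$ restrictions to these points. Each restriction spans a space of dimension at most $K$, which produces at most $(ev/K)^K$ patterns. Thus $2^v\le(eaK)^{hK}(eah)^K$. This gives $a\le2\log_2(ea)+\log_2K+1$, so $a\le C\ln(2K)$. ◇

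We use the standard device of averaging over subsamples [21, 12]. Take $K$ disjoint blocks of $k=\lfloor m/K\rfloor$ examples, minimize the empirical error over $\mathcal F$ on each block, and let $g_S$ be the average of the $K$ minimizers. This is $1/K$-stable and, by the usual VC bound [11], $C\sqrt{h/k}$-accurate. Put $s=\min(1,K\beta)$ and
$$f_S=\frac{1-s}{2}+s\,g_S .$$
Then $f_S$ is $\beta$-stable, and its expected excess risk is at most $(1-s)/2+C\sqrt{h/k}$. Since $s>1-2\epsilon$, this is below $\epsilon$ for large $m$. A fixed increasing affine map preserves pseudo-dimension, so Lemma 1 gives the first bound.

For $\mathcal T_d$, the outputs are nondecreasing on each row and take their values in a fixed set of $K+1$ numbers. The level of a shattered point must fall in one of the $K$ gaps between these numbers. By monotonicity, two shattered points of the same row cannot use the same gap. Hence $\dim A\le dK$. ◇

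For $\mathcal T_d$ and $\beta<2\epsilon$, symmetry costs at most one more step per row. Replace $K$ by $K+1$, let $g_S$ average a symmetric empirical minimizer over all $k$-subsets of the examples, and round $g_S$ to the nearest multiple of $1/(K+1)$, with ties rounded up. A replacement moves the rounded value by at most one level. Rounding adds at most $\beta/2$ to the risk of $f_S$, and now $(1-s)/2+\beta/2<\epsilon$.

## 4 Stable Learning of Littlestone Classes

### 4.1 Definitions

Let $L(\mathcal F)=\ell$, with $1\le\ell<\infty$. We will give every binary function a score which varies slowly with $S$, in such a way that only boundedly many functions come close to the best score. The algorithm averages those functions.

For a nonempty $V\subseteq\mathcal F$ and a point $x$, at most one label $y$ satisfies $L(\{f\in V:f(x)=y\})=L(V)$. Let $\phi_V(x)$ be this label, or $0$ if there is none. This is the standard optimal predictor of [17]. Imposing the opposite label at any point lowers the Littlestone dimension.

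For $g\in\{0,1\}^{\mathcal X}$, $V\subseteq\mathcal F$ and $k\ge1$, define
$$\rho_k(g,V)=\min_{U\subseteq\mathcal X,\ |U|\le k}L(\{f\in V:f=g\text{ on }U\}),\qquad\rho_k(V)=\max_g\rho_k(g,V).$$
Both quantities are nondecreasing in $V$, and $\rho_k(g,V)\ge0$ if $g\in V$. They are a variant of the irreducibility of [14].

**Lemma 2** *For nonempty $V\subseteq\mathcal F$, at most $(k+1)^\ell$ functions $g$ satisfy $\rho_{k+\ell}(g,V)\ge\rho_k(V)$.*

**Proof:** Let $\rho=\rho_k(V)\ge0$. We grow a tree whose nodes are finite sets $B$ of labelled points, starting from $B=\emptyset$. Write $V_B$ for the members of $V$ consistent with $B$. The node $B$ is a leaf if $L(V_B)\le\rho$.

Otherwise, let $\phi=\phi_{V_B}$. Since $\rho_k(\phi,V)\le\rho$, there is a set $U$ of at most $k$ points with $L(\{f\in V:f=\phi\text{ on }U\})\le\rho$. The children of $B$ are:

- the set $B\cup\{(x,\phi(x)):x\in U\}$, which is a leaf;
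- the sets $B\cup\{(x,1-\phi(x))\}$ for $x\in U$, each of which lowers the dimension.

Internal nodes have dimension between $1$ and $\ell$, so a path contains at most $\ell$ of them. There are therefore at most $(k+1)^\ell$ leaves. Only the last move along a path can add more than one point, so each leaf has at most $k+\ell-1$ points.

Every function $g$ is consistent with some leaf $B$. If $\rho_{k+\ell}(g,V)\ge\rho$, then for every $x$,
$$L(\{f\in V_B:f(x)=g(x)\})\ge\rho\ge L(V_B).$$
Thus $V_B$ is nonempty and $g=\phi_{V_B}$. Each leaf accounts for at most one such function. ◇

We can now describe the algorithm. Its parameters are
$$\tau=\frac{\epsilon}{4(\ell+1)},\qquad k_0=\Big\lceil\frac{C\ell}{\epsilon}\ln\frac{2\ell}{\epsilon}\Big\rceil\ge\ell+1,\qquad k_j=k_0+j\ell,$$
$$N=(2\ell+1)(4\ell+2)(k_0+2\ell^2+1)^\ell,\qquad\lambda=4\ln(8N).$$
The constant in $k_0$ comes from the net theorem of Haussler and Welzl [16]: for any family of subsets of an $m$-element set with VC dimension at most $\ell$, some set of at most $k_0$ elements meets every member of size greater than $\epsilon m/4$.

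Let $\mathcal F_S(\alpha)=\{f\in\mathcal F:R_m(f)\le\alpha\}$. The score of $g\in\{0,1\}^{\mathcal X}$ is
$$s_S(g)=\max_{0\le j\le2\ell+1,\ \alpha\in\mathbb R}\Big[\rho_{k_j}(g,\mathcal F_S(\alpha))+\frac j2-\frac\alpha\tau\Big],\tag{6}$$
which may be $-\infty$. Only $\alpha\in\{0,1/m,\dots,1\}$ matter, so this maximum and $s_S^*=\max_gs_S(g)$ are attained. The output is
$$f_S=\frac{\sum_gw_S(g)\,g}{\sum_gw_S(g)},\qquad w_S(g)=\Big(e^{\lambda s_S(g)}-e^{\lambda(s_S^*-1/4)}\Big)_+ .\tag{7}$$
We call $g$ *active* if $w_S(g)>0$, that is, if $s_S(g)>s_S^*-1/4$. The algorithm is symmetric, since it sees $S$ only through $R_m$.

### 4.2 Stability study

**Proof of Theorem 2 (iii)**

*Step 1: at most $N$ functions are active.* Let $\alpha_0=\min_{f\in\mathcal F}R_m(f)$. Taking an empirical minimizer, $j=2\ell+1$ and $\alpha=\alpha_0$ in (6) gives $s_S^*\ge\ell+\frac12-\alpha_0/\tau$.

Let $g$ be active, let $(j,\alpha)$ attain its score, and put $\rho=\rho_{k_j}(g,\mathcal F_S(\alpha))$. The score is finite, so $0\le\rho\le\ell$ and $\alpha\ge\alpha_0$. Moreover
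$$\rho+\frac j2-\frac{\alpha-\alpha_0}{\tau}>\ell+\frac14 .$$
It follows that
$$j\ge1\qquad\text{and}\qquad\alpha-\alpha_0<\Big(\ell+\frac14\Big)\tau\le\frac\epsilon4.\tag{8}$$
Round $\alpha$ up to the nearest $\alpha'=\alpha_0+i\tau/4$, where $i\in\{0,\dots,4\ell+1\}$, and let $V=\mathcal F_S(\alpha')$. By the definition of $s_S^*$,
$$\rho_{k_{j-1}}(V)+\frac{j-1}2-\frac{\alpha'}\tau\ \le\ s_S^*\ <\ \rho+\frac j2-\frac\alpha\tau+\frac14 .$$
Hence $\rho_{k_{j-1}}(V)<\rho+1$. These numbers are integers, so
$$\rho_{k_{j-1}}(V)\le\rho\le\rho_{k_j}(g,V).$$
For each of the $(2\ell+1)(4\ell+2)$ pairs $(j,i)$, Lemma 2 leaves at most $(k_{j-1}+1)^\ell$ possibilities for $g$. The total is at most $N$. In particular, (7) is well defined.

*Step 2: dimension.* Let $\mathcal G$ consist of the binary functions which, on every set of at most $\ell+1$ points, agree with some member of $\mathcal F$. Since $\mathcal F$ cannot shatter $\ell+1$ points, neither can $\mathcal G$. Every active function belongs to $\mathcal G$, because $\rho\ge0$ and $k_j\ge\ell+1$.

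All outputs therefore lie in the set $\mathcal H$ of convex combinations of at most $N$ members of $\mathcal G$, which does not depend on $m$. By Lemma 1,
$$\dim\mathcal H\le C\ell N\ln(2N)\le(2\ell/\epsilon)^{C\ell}.$$

*Step 3: stability.* Let $S$ and $S'$ differ in one example, and put $\delta=1/(m\tau)$. We have $\mathcal F_S(\alpha)\subseteq\mathcal F_{S'}(\alpha+1/m)$, and likewise with $S$ and $S'$ exchanged. So the same functions have finite scores, and these scores and their maximum change by at most $\delta$.

We claim that $\|f_S-f_{S'}\|_\infty\le4\lambda\delta$. This is trivial if $\lambda\delta>1$, so assume $\lambda\delta\le1$. Put
$$\theta=e^{\lambda(s_S^*-1/4)}=\frac{e^{\lambda s_S^*}}{8N},\qquad W=\sum_gw_S(g).$$
A function of maximal score shows that $W\ge(8N-1)\theta\ge4N\theta$. Using $e^{\lambda\delta}-1\le2\lambda\delta$, we get
$$|w_S(g)-w_{S'}(g)|\le2\lambda\delta\big(e^{\lambda s_S(g)}+\theta\big)\le2\lambda\delta\big(w_S(g)+2\theta\big).$$
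At most $2N$ functions are active for $S$ or $S'$. Summing over them gives
$$\sum_g|w_S(g)-w_{S'}(g)|\le2\lambda\delta(W+4N\theta)\le4\lambda\delta W .$$
The claim now follows from the identity
$$f_S-f_{S'}=\frac1W\sum_g\big(w_S(g)-w_{S'}(g)\big)(g-f_{S'}).$$
Finally, $4\lambda\delta=64(\ell+1)\ln(8N)/(\epsilon m)$, which is at most the $\beta_m$ of (3).

*Step 4: accuracy.* Let $g$ be active, with $(j,\alpha)$ and $\rho$ as in Step 1, and let $x_1,\dots,x_m$ be the inputs of $S$. The sets $\{i:f(x_i)\ne g(x_i)\}$, for $f\in\mathcal F$, have VC dimension at most $\ell$. Take a net of at most $k_0$ sample points for them.

Since $\rho\ge0$, some $f\in\mathcal F_S(\alpha)$ agrees with $g$ on the net. It thus differs from $g$ on at most $\epsilon m/4$ examples, and (8) gives $R_m(g)\le\alpha_0+\epsilon/2$. By averaging, $R_m(f_S)\le\alpha_0+\epsilon/2$ for every $S$.

Lemma 1 of [4] shows that a symmetric $\beta_m$-stable algorithm satisfies $\mathbf E[R(f_S)-R_m(f_S)]\le\beta_m$. Since $\mathbf E[\alpha_0]\le\inf_{\mathcal F}R$, we obtain
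$$\mathbf E[R(f_S)]\le\inf_{f\in\mathcal F}R(f)+\frac\epsilon2+\beta_m ,$$
which completes the proof. ◇

The dimension in (3) is exponential in $\ell$. The next result shows that this is necessary, even for finite classes.

**Theorem 4** *Let $n\ge3$ and $0<\epsilon<1/2$. Suppose that $f_1,\dots,f_n\in\mathcal F$ are such that every $b\in\{0,1\}^n$ equals $(f_1(x_b),\dots,f_n(x_b))$ for some point $x_b$. There is a $\kappa>0$, depending only on $n$ and $\epsilon$, such that every $\epsilon$-accurate and $\beta$-stable algorithm with $\beta\sqrt m\le\kappa$ satisfies*
$$\dim A\ge\frac n2-1.\tag{9}$$

**Proof:** Let $\Sigma=\{u\in\mathbb R^n:\sum_iu_i=0,\ \max_i u_i-\min_i u_i=1\}$. This is the unit sphere of a norm on a space of dimension $n-1$. By the Borsuk–Ulam theorem, every continuous odd map from $\Sigma$ to $\mathbb R^{n-2}$ has a zero.

In the manner of [9], we attach a distribution $D_u$ to each $u\in\Sigma$. Draw $t$ uniformly between $\min_i u_i$ and $\max_i u_i$, set $b_i=\mathbf 1[u_i>t]$, and return $(x_b,1)$ or $(x_{\mathbf 1-b},0)$ with equal probability. Then $D_u$ depends continuously on $u$, and $D_{-u}$ is $D_u$ with its labels reversed. If $u_i$ is a largest coordinate, $f_i$ has zero risk under $D_u$.

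Restrict all predictors to the $P=2^n$ points $x_b$, and put
$$\Phi(u)=\mathbf E_{S\sim D_u^m}[f_S],\qquad\Psi(u)=\Phi(u)-\Phi(-u).$$
The map $\Psi$ is continuous and odd. Under $D_u$, the risk of $\Phi(u)$ is at most $\epsilon$ and that of $\Phi(-u)$ is at least $1-\epsilon$. Hence $\|\Psi(u)\|_\infty\ge1-2\epsilon$.

Fix an integer $q>(12P^2/(1-2\epsilon))^n$ and let $\kappa=1/(q\sqrt P)$. By the Efron–Stein inequality [11], each $f_S(x_b)$ has variance at most $m\beta^2$. Summing over $b$, we see that for each $u$ some output $g_u$ satisfies $\|g_u-\Phi(u)\|_\infty\le\beta\sqrt{mP}\le1/q$.

Let $v=\dim A$, which we may assume finite. Apply Sauer's lemma to the $Pq$ pairs $(x_b,j/q)$, $1\le j\le q$. It shows that the vector $\lfloor qg_u\rfloor$ takes at most $(Pq+1)^v$ values. The pair $(\lfloor qg_u\rfloor,\lfloor qg_{-u}\rfloor)$ therefore partitions $\Sigma$ into at most $(Pq+1)^{2v}$ cells. On each cell, $\Psi$ varies by at most $6/q$ in the supremum norm. Choose one value $a$ of $\Psi$ from each cell.

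Let $\Gamma$ be an $(n-2)\times P$ matrix with independent entries, uniform on $[-1,1]$. The odd map $\Gamma\Psi$ always has a zero, so some chosen $a$ satisfies $\|\Gamma a\|_\infty\le6P/q$. For fixed $a$, the coordinates of $\Gamma a$ are independent and have densities at most $1/(2\|a\|_\infty)$. A union bound gives
$$1\le(Pq+1)^{2v}\Big(\frac{6P}{(1-2\epsilon)\,q}\Big)^{n-2}.$$
If $2v\le n-3$, the right side is at most $(12P^2/(1-2\epsilon))^n/q<1$. Hence $2v\ge n-2$. ◇

### 4.3 Discussion

The $n=2^\ell$ coordinate functions on $\{0,1\}^n$ form a class of Littlestone dimension at most $\ell$. Theorem 4 shows that learning them with stability $O(1/m)$ eventually requires dimension $2^{\ell-1}-1$. For fixed $\epsilon$, the exponent in (3) is therefore optimal up to a factor of order $\ln\ell$.

For halfspaces of $\mathbb Q^d$ and $\epsilon=1/4$, Theorem 2 places the optimal dimension between $d/(2\beta)$ and $C(d/\beta)\ln(2/\beta)$. ReLU networks with $p$ weights and bounded depth have pseudo-dimension $O(p\ln p)$ [2]. Any deterministic way of training such a network, with or without weight decay, thus needs $p\ln p=\Omega(md)$ to learn halfspaces with stability $O(1/m)$. A similar count arises in [6] from a different requirement, smoothness in the input.

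The lower bound does not depend on tiny differences between values. Fix $\gamma>0$. In the proof of (1), walk along row $r$ between a minimum and a maximum of $p_\sigma(r,\cdot)$, and close a group of consecutive examples whenever $p_\sigma$ has advanced by $\gamma+\eta$. This gives at least $\omega_\sigma(r)/(\gamma+\beta+2\eta)-1$ complete groups. Now move whole groups across the test points. The outputs then shatter at least $d(1-2\epsilon)/(\gamma+\beta)-d$ points, with a gap $\gamma$ between high and low values.

The dichotomy also holds for the squared cost used in [4], when $\epsilon<1/4$. Since $f^2-(1-f)^2=2f-1$, stability for that cost is equivalent to ours up to a factor $2$. Our lower bounds use only noiseless distributions, on which squared accuracy $\epsilon$ implies absolute accuracy $\sqrt\epsilon$. Our algorithms remain accurate because the squared cost is at most the absolute cost, with equality on $\mathcal F$.

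The results have three limits. The ladders required by Theorem 3 are extremely long, as in [1]. For a randomized algorithm whose stability is measured in expected cost, the bounds concern its mean prediction and not its individual outputs. Finally, a large dimension rules out bounds based on VC dimension or on counting parameters, but it does not rule out uniform convergence, which still holds on the convex hull of a VC class.

## 5 Conclusion and future work

Stability bounds make no reference to the size of the hypothesis space, yet stability constrains that size. Unless the target class has finite Littlestone dimension, an accurate $O(1/m)$-stable algorithm needs a dimension at least proportional to $m$. When the Littlestone dimension is finite, a fixed space suffices, at a price which is exponential in the worst case.

Several questions remain. We do not know whether the logarithm in (2) is ever necessary, or whether symmetric algorithms attain (2) for every VC class. Inequality (1) suggests that the coefficient of $1/\beta$ may be governed by the number of ladders and not by the VC dimension. Lastly, the proof of (1) applies to real-valued classes that approximate ladders arbitrarily well, such as logistic units, but we have no characterization for general regression.
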